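# Regularization by an inexact penalty method beyond convex distances: curved solution sets and the sharp growth of the penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hämmerling and Rieder showed that an inexact penalty method with the discrepancy principle regularizes underdetermined inverse problems if the exact and noisy distance functionals are locally convex and the penalty parameters have bounded increments. Their hypotheses force the solution set to be convex. We prove strong convergence in Hilbert spaces under a weaker inequality, which covers convexity, the tangential cone condition and range invariance. The regularization term must be strongly convex, and its modulus must dominate a curvature term. If the noisy distances satisfy the same inequality, we determine exactly how fast monotone penalty parameters may grow: geometrically for general $C^1$ distances, and doubly exponentially for distances whose noise floor is quadratic in the noise level. If the gradient of the distance is Lipschitz in the data, the inequality is needed for exact data only, on a convex set and with at most geometric growth. For definable problems in finite dimensions we prove local convergence of the warm-started method without any convexity. The Hilbert space theorem applies to single-source frequency-domain waveform inversion with small complex contrast, where no distance functional satisfies the earlier hypotheses.

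*Key words.* nonlinear ill-posed problem, penalty method, discrepancy principle, range invariance, o-minimal structure, full waveform inversion.

## 1. Introduction

Let $F\colon D(F)\subset X\to Y$ map between real Hilbert spaces. We want to solve

$$F(x)=y \tag{1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. When (1) has many solutions, a regularization term $R$ selects one through

$$\min R(x)\quad\text{subject to}\quad d_y(x)=0. \tag{2}$$

Here $d_y\ge0$ is a distance functional that vanishes exactly at the solutions. Examples are the least-squares functional $J_y(x)=\frac12\|F(x)-y\|^2$ and the learned distances $\frac12\|\Phi(F(x))-\Phi(y)\|^2$ of [6].

The inexact penalty method of Hämmerling and Rieder [7] computes approximate stationary points $x_n$ of

$$f_n=R+v_nd_{y^\delta},\qquad v_n\to\infty,$$

until $d_{y^\delta}(x_n)\le\tau\delta$. Their main result [7, Theorem 2.9] says that, for smooth strongly convex $R$, the output tends to the solution $x^+$ of (2) as $\delta\to0$. It has three substantial restrictions.

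- The functional $d_y$ must be convex on a convex set containing all solutions. The solution set is then convex, whereas an underdetermined nonlinear equation usually has a curved one.
- The noisy functionals $d_{y^\delta}$ must be convex there too.
- The increments $v_{n+1}-v_n$ must be bounded. For least squares this typically costs at least a multiple of $\delta^{-1/2}$ outer steps (Remark 2.10).

We replace convexity of a functional $g\ge0$ on a set $\mathcal U$ by

$$\gamma g(x)+\langle\nabla g(x),z-x\rangle\le\Gamma g(z)+\kappa\|\nabla g(x)\|\,\|z-x\|^2\qquad\text{for all }x,z\in\mathcal U, \tag{3}$$

with constants $\gamma,\Gamma>0$ and $\kappa\ge0$. The last term allows the level sets to bend. It is harmless for large $v_n$, because $v_n\|\nabla d_{y^\delta}\|=\|\nabla R\|$ at a stationary point of $f_n$.

Several lines of earlier work are close to ours.

- For global minimizers of Tikhonov functionals and geometric parameter sequences, the discrepancy principle is analyzed in [1, 9]. Our proof of convergence rates adapts the argument used there. The continuation method of [15] reaches global minimizers under a source condition, and [14] treats critical points for non-convex regularizers.
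- Tikhonov regularization under range invariance is studied in [11, 16, 17], where the Euler equation already serves to remove the regularization parameter from nonlinear remainders. Kaltenbacher [12] verifies range invariance for boundary measurements and analyzes near-global minimizers and Newton methods.
- Kindermann [13] unifies convexity and the tangential cone condition (TCC) for the gradient method. Hubmer and Ramlau [10] treat Nesterov's method under local convexity. Both impose their conditions on the exact functional, and our hypothesis (N2) is the gradient noise model of [13].
- The factor $\gamma$ in (3) is borrowed from quasar-convexity [8]. Gradient-dependent quadratic defects occur in the $(p,q)$-convexity of [3].

Our results are the following.

- In Section 2 we prove that arbitrary approximate stationary points, stopped by the discrepancy principle, converge strongly to $x^+$ under (3) and the curvature bound (4) below (Theorem 2.7). We need no source condition, no weak closedness of $F$ and no smoothness of $R$. The noisy distances need not satisfy (3) if $\mathcal U$ is convex and their gradients are $O(\delta)$-close to $\nabla d_y$.
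- When they do satisfy (3), our growth condition is necessary and sufficient for monotone $(v_n)$ (Theorems 2.7 and 2.8). For the stopping rule of [7] and the class of distances with $d_{y^\delta}(x^+)=O(\delta^s)$, it reads $v_{n+1}=O(v_n^s)$.
- In Section 3 we drop (3) and the convexity of $R$ for definable problems in finite dimensions. The iteration must then start near the optimal value, with a large penalty parameter, and use descent steps (Theorem 3.4).
- In Section 4 we verify our assumptions for a wave problem that violates the hypotheses of [7], the TCC and the condition of [13].

Appendix A contains the counterexamples that show sharpness.

## 2. An early stopped inexact penalty method

For a differentiable $g$, we call $x\in\mathcal U$ a *$(v,\varepsilon)$-point of $g$* if $\|\xi+v\nabla g(x)\|\le\varepsilon$ for some $\xi\in\partial R(x)$. We study the following scheme. The exponent $t=1$ gives the stopping rule of [7], and $t=2$ gives Morozov's rule for least squares.

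> **Algorithm 1** (Penalty method)
>
> **Input:** $R$, $d_{y^\delta}$, $\mathcal U$, $\delta>0$, $\tau>0$, $t\ge1$, a tolerance $\varepsilon(\delta)>0$, positive numbers $v_n\to\infty$.
>
> **For** $n=1,2,\dots$: choose a $(v_n,\varepsilon(\delta))$-point $x_n^\delta$ of $d_{y^\delta}$. If $d_{y^\delta}(x^\delta_n)\le\tau\delta^t$, set $N(\delta):=n$ and stop.
>
> **Output:** $x^\delta_{N(\delta)}$.

**Assumption 2.1.** *The set $\mathcal U\subset D(F)$ is closed, and the following hold.*

(R) *$R\colon X\to[0,\infty]$ is convex and lower semicontinuous. For some $\mu>0$,*
$$R(z)\ge R(x)+\langle\xi,z-x\rangle+\mu\|z-x\|^2\qquad\text{for all }x,z\in X,\ \xi\in\partial R(x).$$

(D) *$d(y',x)=d_{y'}(x)\ge0$ is continuously Fréchet differentiable on $Y\times\mathcal O$ for an open set $\mathcal O\supset\mathcal U$. Moreover, $d_y(x)=0$ if and only if $F(x)=y$.*

(S) *Some $x^+\in\operatorname{int}\mathcal U$ minimizes $R$ over the solutions of (1) in $\mathcal U$, and $R^+:=R(x^+)<\infty$.*

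(C) *The functional $g=d_y$ satisfies (3), and for some $m>0$,*
$$\kappa\|\xi\|\le\mu-2m\qquad\text{for all }x\in\mathcal U,\ \xi\in\partial R(x). \tag{4}$$

For noisy data we use one of two hypotheses, each for all sufficiently small $\delta$.

(N1) The functional $d_{y^\delta}$ satisfies (3) with the same constants as $d_y$.

(N2) The set $\mathcal U$ is convex, and $\|\nabla d_{y^\delta}-\nabla d_y\|\le L\delta$ on $\mathcal U$ for some $L>0$.

We write $b(\delta):=d_{y^\delta}(x^+)$ for the noise floor. The differentiable function $d(\cdot,x^+)$ attains its minimum $0$ at $y$, so we always have $b(\delta)=o(\delta)$.

**Remark 2.2.** For $\kappa=0$, condition (4) holds with $m=\mu/2$. In this case $R$ may contain the unsmoothed total variation or box constraints. For $R=\|\cdot-\bar x\|^2$ and $\kappa>0$, it says that $\mathcal U$ lies in a ball around $\bar x$ of radius less than $1/(2\kappa)$. Example A.1 shows that $\mu$ cannot be replaced by a larger multiple of $\mu$ in (4).

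A learned distance with Lipschitz continuous $\Phi$ has $b(\delta)=O(\delta^2)$. It satisfies (N2) if, in addition, $\mathcal U$ is convex and $(\Phi\circ F)'$ is bounded on $\mathcal U$.

We first relate (3) to the usual nonlinearity conditions.

**Proposition 2.3** (Admissible distances). *Inequality (3) holds in each of the following cases.*

(a) *$g$ is convex on the convex set $\mathcal U$. Here $\gamma=\Gamma=1$ and $\kappa=0$.*

(b) *$g=\frac12\|H(\cdot)-h\|^2$ with arbitrary $h$, where $H$ is differentiable and there is $\sigma\in[0,1)$ such that for all $x,z\in\mathcal U$ some $k\in X$ satisfies*
$$\|H(z)-H(x)-H'(x)[z-x+k]\|\le\sigma\|H(z)-H(x)\|,\qquad\|k\|\le\kappa\|z-x\|^2. \tag{5}$$
*Here $\gamma=1-\sigma$ and $\Gamma=(1+\sigma)^2/(1-\sigma)$.*

(c) *$g=\Lambda\circ H$, where $\Lambda\ge0$ is convex and differentiable and $H$ satisfies (5) with $\sigma=0$. Here $\gamma=\Gamma=1$.*

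*Proof.* Part (a) is the gradient inequality. In (b) put $r_x=H(x)-h$. Then

$$\begin{aligned}\langle\nabla g(x),z-x+k\rangle&\le\langle r_x,r_z-r_x\rangle+\sigma\|r_x\|\|r_z-r_x\|\\&\le-(1-\sigma)\|r_x\|^2+(1+\sigma)\|r_x\|\|r_z\|\le-\gamma g(x)+\Gamma g(z)\end{aligned}$$

by Young's inequality. In (c) the left-hand side equals $\langle\nabla\Lambda(H(x)),H(z)-H(x)\rangle\le g(z)-g(x)$. In both cases the bound on $\|k\|$ gives (3). □

With $k=0$, condition (5) is the TCC. On a convex set, range invariance in the form $H'(z)=H'(x)Q(z,x)$ with $\|Q(z,x)-I\|\le2\kappa\|z-x\|$ gives (5) with $\sigma=0$, by integration along the segment from $x$ to $z$. Since $h$ is arbitrary in (b), condition (5) for $H=F$ or $H=\Phi\circ F$ yields (N1).

The next lemma turns stationarity into a comparison with every point of $\mathcal U$.

**Lemma 2.4** (Comparison). *Assume* (R) *and (4), and let $g$ satisfy (3). If $x$ is a $(v,\varepsilon)$-point of $g$ and $\kappa\varepsilon\le m/2$, then*

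$$R(x)+\gamma vg(x)+m\|z-x\|^2\le R(z)+\Gamma vg(z)+\frac{\varepsilon^2}{2m}\qquad\text{for all }z\in\mathcal U. \tag{6}$$

*Condition (4) is needed only for the subgradient $\xi$ belonging to $x$.*

*Proof.* We have $\kappa v\|\nabla g(x)\|\le\kappa\|\xi\|+\kappa\varepsilon\le\mu-\frac32m$. Hence, by (R) and (3),

$$\begin{aligned}R(z)-R(x)&\ge-v\langle\nabla g(x),z-x\rangle-\varepsilon\|z-x\|+\mu\|z-x\|^2\\&\ge\gamma vg(x)-\Gamma vg(z)-\varepsilon\|z-x\|+\tfrac32m\|z-x\|^2.\end{aligned}$$

Now use $\varepsilon\|z-x\|\le\frac m2\|z-x\|^2+\frac{\varepsilon^2}{2m}$. □

We do not assume that $d_y$ is weakly lower semicontinuous, so we cannot pass to weak limits as in [7]. We use Ekeland's principle [5] instead. Let $h\ge0$ be $C^1$ near $\mathcal U$, let $f=R+h$ be finite at $z_0\in\mathcal U$, and let $\varepsilon>0$. Then some $z\in\mathcal U$ with $f(z)\le f(z_0)$ minimizes $f+\varepsilon\|\cdot-z\|$ over $\mathcal U$. If $z$ is an interior point, the sum rule gives $\xi\in\partial R(z)$ with $\|\xi+\nabla h(z)\|\le\varepsilon$.

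From now on, fix $\rho>0$ such that $2\kappa\rho\le1$ and $\mathcal U$ contains the ball of radius $\rho$ around $x^+$.

**Proposition 2.5** (Stability of the constrained problem). *Under Assumption 2.1, for every $\eta>0$ there is $w>0$ such that $g=d_y$ satisfies*

$$R(z)+wg(z)\ge R^++\frac m2\|z-x^+\|^2-\eta\qquad\text{for all }z\in\mathcal U. \tag{7}$$

*In particular, $x^+$ is unique. Under* (N1)*, inequality (7) also holds for $g=d_{y^\delta}$, with the same $w$, once $\delta$ is small enough.*

*Proof.* Choose $\lambda$ with $\lambda\rho^2>R^++1$ and set

$$R_\lambda=R+\lambda\|\cdot-x^+\|^2,\qquad p(v)=\inf_{\mathcal U}\,(R_\lambda+vd_y).$$

The function $p$ is nondecreasing and has a limit $p_\infty\le R^+$. Apply Ekeland's principle with $\varepsilon=1/k$ to obtain $z_k\in\mathcal U$ with $R_\lambda(z_k)+kd_y(z_k)\le p(k)+1/k$. The choice of $\lambda$ forces $\|z_k-x^+\|<\rho$. Thus there are $\xi_k\in\partial R(z_k)$ with

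$$\|\zeta_k+k\nabla d_y(z_k)\|\le1/k,\qquad\zeta_k:=\xi_k+2\lambda(z_k-x^+)\in\partial R_\lambda(z_k).$$

Testing $p(k/2)$ with $z_k$ gives $\frac k2d_y(z_k)\le p(k)-p(k/2)+1/k$. Therefore $kd_y(z_k)\to0$ and $R_\lambda(z_k)\to p_\infty$.

The functional $R_\lambda$ has modulus $\mu+\lambda$, and $\kappa\|\zeta_k\|\le\mu+\lambda-2m$. So Lemma 2.4 applies to $R_\lambda$ at $z_k$ for large $k$. For $l\ge k$ it yields

$$m\|z_l-z_k\|^2\le R_\lambda(z_l)-R_\lambda(z_k)+\Gamma l\,d_y(z_l)+\frac1{2mk^2}.$$

Hence $(z_k)$ is a Cauchy sequence. Its limit $\bar z\in\mathcal U$ solves (1), and by lower semicontinuity

$$R(\bar z)+\lambda\|\bar z-x^+\|^2\le p_\infty\le R^+\le R(\bar z).$$

Thus $z_k\to x^+$ and $\liminf R(z_k)\ge R^+$.

We return to $R$. The point $z_k$ is a $(k,\varepsilon_k)$-point of $d_y$, where $\varepsilon_k=1/k+2\lambda\|z_k-x^+\|\to0$. For fixed $k$ and small $\delta$ it is a $(k,2\varepsilon_k)$-point of $d_{y^\delta}$, by (D). For large $k$ and either choice of $g$, Lemma 2.4 gives

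$$R(z)+\Gamma kg(z)\ge R(z_k)+\frac m2\|z-x^+\|^2-m\|z_k-x^+\|^2-\frac{2\varepsilon_k^2}m .$$

Fixing $k$ large and setting $w=\Gamma k$ proves (7). For uniqueness, insert a solution $z$ into (7) and let $\eta\to0$. □

**Corollary 2.6** (Noise-free convergence). *Under Assumption 2.1, let $x_n$ be $(v_n,\varepsilon_n)$-points of $d_y$ with $v_n\to\infty$ and $\varepsilon_n\to0$. Then $x_n\to x^+$.*

*Proof.* For large $n$ we have $\gamma v_n\ge w$. Then (6) with $z=x^+$ and (7) give $m\|x_n-x^+\|^2\le\eta+\varepsilon_n^2/(2m)$, and $\eta$ is arbitrary. □

We come to the main result.

**Theorem 2.7** (Convergence under noise). *Under Assumption 2.1 there is $v_*>0$ with the following property. Let $v_*\le v_n\to\infty$, $\tau>0$ and $\varepsilon(\delta)\to0$. Assume one of the following.*

(a) (N1) *holds, $b(\delta)=O(\delta^s)$ for some $s\ge t$, $\gamma\tau>\Gamma\limsup_{\delta\to0}\delta^{-t}b(\delta)$, and*
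$$\sup_n\frac{v_{n+1}}{v_n^{s/t}}<\infty. \tag{8}$$

(b) (N2) *holds, $t=1$, and $\sup_nv_{n+1}/v_n<\infty$.*

*Then, for small $\delta$, every step of Algorithm 1 can be carried out and the algorithm terminates. For every choice of the iterates,*

$$x^\delta_{N(\delta)}\to x^+\quad\text{as}\quad\delta\to0.$$

*The bound $v_n\ge v_*$ is needed only for the existence of the iterates.*

*Proof.* Write $\varepsilon=\varepsilon(\delta)$, $N=N(\delta)$ and $x_n=x_n^\delta$. Let $q\ge1$ bound the supremum in the growth condition. In case (a), let $b(\delta)\le\beta\delta^s$ with $\beta>0$.

Fix a small $c\in(0,1]$, and let $n_c$ be the first index with $v_n\delta^t\ge c$. Throughout, $\delta$ is small depending on $c$. The growth condition gives, for all $n\le n_c$,

$$v_nb(\delta)\le q\beta c\quad\text{in case (a)},\qquad v_n\delta\le qc\quad\text{in case (b)}. \tag{9}$$

For $n=1$ this holds because $\delta$ is small. We show that $N\le n_c$ and that $\limsup_{\delta\to0}\|x_N-x^+\|^2=O(c)$. Letting $c\to0$ then proves convergence.

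**Case (a).** Choose $\theta\in(0,\gamma/2)$ with $\Gamma b(\delta)\le(\gamma-2\theta)\tau\delta^t$ for small $\delta$. If $x_n$ fails the stopping test, then (6) with $z=x^+$ gives

$$2\theta v_nd_{y^\delta}(x_n)\le R^+-R(x_n)+\frac{\varepsilon^2}{2m}. \tag{10}$$

Suppose that this happens for $n=n_c$. Use (7) for $d_{y^\delta}$ with $\eta=\theta\tau c/2$. Since $\theta v_n\ge\theta c\delta^{-t}\ge w$ for small $\delta$, we obtain

$$\theta\tau c<\theta v_nd_{y^\delta}(x_n)\le\frac{\theta\tau c}2+\frac{\varepsilon^2}{2m}.$$

This is false for small $\delta$, so $N\le n_c$. At the stopping index, (6) yields

$$m\|x_N-x^+\|^2\le R^+-R(x_N)+\Gamma v_Nb(\delta)+\frac{\varepsilon^2}{2m}. \tag{11}$$

By (7), now with $\eta=c$, we have $R^+-R(x_N)\le c+w\tau\delta^t$. Together with (9) this gives

$$\limsup_{\delta\to0}m\|x_N-x^+\|^2\le(1+\Gamma q\beta)c.$$

**Case (b).** Integrating (N2) along a segment shows that

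$$|d_{y^\delta}(x)-d_y(x)-b(\delta)|\le L\delta\|x-x^+\|\qquad\text{for }x\in\mathcal U. \tag{12}$$

By (9), each $x_n$ with $n\le n_c$ is a $(v_n,2Lqc)$-point of the exact functional $d_y$ as soon as $\varepsilon\le Lqc$. For small $c$, Lemma 2.4 therefore gives

$$R(x_n)+\gamma v_nd_y(x_n)+m\|x_n-x^+\|^2\le R^++2L^2q^2c^2/m.$$

In particular, these iterates are bounded uniformly in $\delta$. Combining this with (7) for $d_y$ and $\eta=c^2$, we find

$$(\gamma v_n-w)d_y(x_n)+m\|x_n-x^+\|^2\le Cc^2,\qquad C:=1+2L^2q^2/m. \tag{13}$$

For $n=n_c$ and small $\delta$ we have $\gamma v_n-w\ge\gamma c/(2\delta)$. Then (12) and (13) imply

$$\frac{d_{y^\delta}(x_n)}\delta\le\frac{2Cc}\gamma+\frac{b(\delta)}\delta+Lc\sqrt{C/m}.$$

The right-hand side is below $\tau$ for small $c$ and $\delta$. Hence $N\le n_c$. By (12) and boundedness, $d_y(x_N)\le\tau\delta+L\delta\|x_N-x^+\|\to0$. So (13) gives $\limsup_{\delta\to0}m\|x_N-x^+\|^2\le Cc^2$.

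**Existence of the iterates.** Let $v_*$ be the number $w$ that belongs to $\eta=m\rho^2/8$ in Proposition 2.5. For $n\le n_c$, apply Ekeland's principle to $f_n$ with $z_0=x^+$ and tolerance $\varepsilon$. The resulting point $z$ has $f_n(z)\le R^++v_nb(\delta)$. By (7), (9) and, in case (b), (12),

$$\frac m2\|z-x^+\|^2\le\frac{m\rho^2}8+\begin{cases}q\beta c&\text{in case (a)},\\ Lqc\,\|z-x^+\|&\text{in case (b)}.\end{cases}$$

For small $c$ this forces $\|z-x^+\|<\rho$. Thus $z$ is an interior point of $\mathcal U$, and hence a $(v_n,\varepsilon)$-point of $d_{y^\delta}$. □

Condition (8) cannot be weakened, even for linear operators and exact minimization.

**Theorem 2.8** (Necessity of the growth condition). *Let $s\ge t\ge1$ and $\tau>0$. Let $(v_n)$ be any nondecreasing, unbounded, positive sequence that violates (8). Then there are a compact linear operator $F$, a convex $C^1$ distance $d$, and data $y^{\delta_k}$ in the range of $F$ with $\delta_k\to0$, such that the following holds. With $R=\frac12\|\cdot\|^2$ and $\mathcal U=X$, Assumption 2.1 and all conditions in Theorem 2.7(a) other than (8) are satisfied. Yet Algorithm 1 with exact minimizers gives $\|x^{\delta_k}_{N(\delta_k)}\|\to\infty$.*

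The proof is in Appendix A. Within the range (8), fast growth does not affect the order of the following error bound.

**Corollary 2.9** (Rates). *In Theorem 2.7(a), suppose that on $\mathcal U$*

$$d_y\le C_0(d_{y^\delta}+\delta^t)\qquad\text{and}\qquad R^+-R\le\varphi(d_y),$$

*where $\varphi$ is concave and nondecreasing with $\varphi(0)=0$. Then*

$$\|x^\delta_{N(\delta)}-x^+\|^2=O\big(\varphi(\delta^t)+\delta^s+\varepsilon(\delta)^2\big).$$

*Proof.* Put $C_1=C_0(1+1/\tau)$. Suppose $N\ge2$, and let $D=d_{y^\delta}(x_{N-1})>\tau\delta^t$. By (10), $2\theta v_{N-1}D\le\varphi(C_1D)+\varepsilon^2/(2m)$. Since $\varphi(r)/r$ is nonincreasing,

$$2\theta\tau v_{N-1}\delta^t\le\varphi(C_1\tau\delta^t)+\varepsilon^2/(2m).$$

Moreover $v_{N-1}\delta^t\le1$, so $v_Nb(\delta)\le q\beta v_{N-1}\delta^t$. If $N=1$, then $v_Nb(\delta)=O(\delta^s)$. Insert these bounds and $R^+-R(x_N)\le\varphi(C_1\tau\delta^t)$ into (11), and use $\varphi(Cr)\le\max\{1,C\}\varphi(r)$. □

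**Remark 2.10.** In [7, Theorem 2.9], after finitely many preliminary steps, all iterates lie in one closed convex set on which $d_y$ and $d_{y^\delta}$ are convex. We number the steps from there. The hypotheses of that theorem, with its tolerances $\min\{\varepsilon_n,\delta\}$, are then a special case of Theorem 2.7(a) with

$$\gamma=\Gamma=s=t=1,\qquad\kappa=0,\qquad\varepsilon(\delta)=\delta.$$

Indeed, bounded increments imply (8), and every $\tau>0$ is admissible because $b(\delta)=o(\delta)$.

For least squares, or a learned distance with Lipschitz $\Phi$, we may take $t=1$, $s=2$ and $v_{n+1}=v_n^2$ with $v_1>1$. The bound $N\le n_c$ then gives $N(\delta)=O(\log\log(1/\delta))$.

For comparison, let $R$ be $C^1$ with $\nabla R(x^+)\ne0$, and let $F'$ be locally bounded. For least squares, stationarity at the stopping index gives $\|\nabla R(x_N)\|\le\varepsilon+Cv_N\sqrt\delta$. Bounded increments therefore require at least a multiple of $\delta^{-1/2}$ steps. These counts concern outer steps only.

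## 3. Numerical realization

After discretization, $X$ and $Y$ are finite-dimensional, and $x_n$ is computed by a descent method started at $x_{n-1}$. Usually no constraint $x_n\in\mathcal U$ is enforced. We therefore consider Algorithm 1 with $\mathcal U=X$, $t=1$, an initial guess $x_0$, and iterates satisfying

$$\|\nabla f_n(x_n)\|\le\varepsilon(\delta),\qquad f_n(x_n)\le f_n(x_{n-1}). \tag{14}$$

In this section the following assumption replaces Assumption 2.1.

**Assumption 3.1.** *The spaces $X$ and $Y$ are finite-dimensional. The functions $R\colon X\to[0,\infty)$ and $d\colon Y\times X\to[0,\infty)$ are $C^1$, $R$ is coercive, and $d_y$ has a zero. The restrictions of $R$ and $d$ to balls are definable in one o-minimal structure on the real field.*

Let $S^+$ be the set of minimizers of (2), and $R^+$ the optimal value.

Assumption 3.1 covers analytic and semialgebraic functions, and functions built from semialgebraic ones with $\exp$ and $\log$, see [18]. For instance, an explicit finite difference wave solver with fixed time step is polynomial in the velocities. The regularization term used in [7, Section 4] is semialgebraic, coercive and $C^1$. Networks with tanh or softplus activations are definable.

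We use three standard facts from [18].

- Definable families of nonempty sets have definable selections.
- Definable functions of one variable are eventually monotone.
- In a definable family of curves, each domain splits into a uniformly bounded number of points and intervals, such that on each interval all coordinates are $C^1$ and monotone.

The first lemma is a variant of Yomdin's estimates for near-critical values [19].

**Lemma 3.2.** *Let $B\subset\mathbb R^p$ be a closed ball. Let $g(v,z)$ be definable, and $C^1$ in $z$, for $v\ge1$ and $z$ in a larger open ball. Then the set $V$ of all finite limits $\lim g(v_k,z_k)$ with $v_k\to\infty$, $z_k\in B$ and $\nabla_zg(v_k,z_k)\to0$ is finite.*

*Proof.* Let $C(v,\varepsilon)=\{g(v,z):z\in B,\ \|\nabla_zg(v,z)\|\le\varepsilon\}$. For $c\in C(v,\varepsilon)$ select a corresponding point $z(c)$, definably in $(v,\varepsilon,c)$. Then $C(v,\varepsilon)$ splits into at most $M$ pieces as above, with $M$ independent of $(v,\varepsilon)$. On each interval, $1=\langle\nabla_zg,z'(c)\rangle\le\varepsilon\|z'(c)\|$. Integrating and using the monotonicity of the coordinates, we see that each piece has length at most $\varepsilon p\operatorname{diam}B$.

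For $c\in V$, the definable function $v\mapsto\min_{z\in B}(|g(v,z)-c|+\|\nabla_zg(v,z)\|)$ has lower limit $0$ at infinity, and therefore tends to $0$. So any $M+1$ points of $V$ lie within $\varepsilon$ of $C(v,\varepsilon)$ for one large $v$. Two of them are then at distance at most $\varepsilon(2+p\operatorname{diam}B)$. As $\varepsilon$ is arbitrary, $V$ has at most $M$ points. □

To handle noise, we make the rescaled data error an additional variable. Apply Lemma 3.2 to

$$g(v,(x,e))=R(x)+v\,d(y+e/v,x)$$

on a ball containing $\{R\le R^++1\}\times\{\|e\|\le1\}$. Fix $\eta\in(0,1]$ such that $V$ does not meet $(R^+,R^++\eta]$.

**Lemma 3.3.** *Let $y_k\to y$, $v_k\ge1$, $v_k\|y_k-y\|\le1$ and $h_k=R+v_kd_{y_k}$. Suppose that*

$$h_k(z_k)\le R^++\eta,\qquad\nabla h_k(z_k)\to0,\qquad d_{y_k}(z_k)\to0.$$

*Then $\operatorname{dist}(z_k,S^+)\to0$, $R(z_k)\to R^+$ and $v_kd_{y_k}(z_k)\to0$. If $v_k\to\infty$, the third hypothesis follows from the first.*

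*Proof.* The last sentence holds because $R\ge0$. By coercivity, it suffices to treat subsequences along which $z_k\to\bar z$, $h_k(z_k)\to c$, and $(v_k)$ is either bounded or tends to infinity. We have $d(y,\bar z)=0$. Hence the full derivative of $d\ge0$ vanishes at $(y,\bar z)$, and

$$R^+\le R(\bar z)\le c\le R^++\eta.$$

If $v_k\to\infty$, put $e_k=v_k(y_k-y)$. The gradient of $g(v_k,\cdot)$ at $(z_k,e_k)$ is $(\nabla h_k(z_k),\nabla_yd(y_k,z_k))$, which tends to zero. So $c\in V$.

If $(v_k)$ is bounded, then $c=R(\bar z)$ and $\nabla R(\bar z)=0$. Thus $(\bar z,0)$ is a critical point of every $g(v,\cdot)$ with value $c$, and again $c\in V$.

In both cases the choice of $\eta$ gives $c=R(\bar z)=R^+$, which implies all three claims. □

**Theorem 3.4** (Local convergence without convexity). *Under Assumption 3.1 there is $\eta>0$, and for every $q>1$ there is $v_*\ge1$, with the following property. Let $\tau>0$, $\varepsilon(\delta)\to0$, $v_*\le v_n\to\infty$, $v_{n+1}\le qv_n$, and*

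$$R(x_0)+v_1d_y(x_0)<R^++\eta. \tag{15}$$

*Then iterates satisfying (14) exist, every such run terminates for small $\delta$, and*

$$\operatorname{dist}(x^\delta_{N(\delta)},S^+)\to0\quad\text{as}\quad\delta\to0.$$

*If the structure is polynomially bounded, as for semialgebraic or analytic $R$ and $d$, this distance is $O((\delta+\varepsilon(\delta))^a)$ for some $a>0$.*

*Proof.* Global minimizers of the coercive functionals $f_n$ satisfy (14).

We choose $v_*$ so that the following implication holds. If $v\ge v_*$ and $v\|y'-y\|\le1$, and if $h=R+vd_{y'}$ satisfies $h(z)\le R^++\eta$ and $\|\nabla h(z)\|\le1/v_*$, then

$$R(z)+qv\,d_{y'}(z)\le R^++\eta. \tag{16}$$

Such a $v_*$ exists, since a sequence of counterexamples would contradict Lemma 3.3.

Let $\bar n$ be the first index with $v_n\delta\ge1/q$. For small $\delta$ we have $v_n\delta\le1$ for all $n\le\bar n$, and (15) gives $f_1(x_1)\le f_1(x_0)\le R^++\eta$. If $n<\bar n$ and $f_n(x_n)\le R^++\eta$, then (14) and (16) give

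$$f_{n+1}(x_{n+1})\le f_{n+1}(x_n)\le R^++\eta.$$

So this bound holds for all computed iterates with $n\le\bar n$.

Suppose that step $\bar n$ is reached and fails the stopping test along a sequence $\delta\to0$. Then $v_{\bar n}\to\infty$ and $v_{\bar n}d_{y^\delta}(x_{\bar n})>\tau/q$, contrary to Lemma 3.3. Thus $N\le\bar n$ for small $\delta$. Since $d_{y^\delta}(x_N)\le\tau\delta$, Lemma 3.3 applies to the outputs and proves convergence.

For the rate, let $E(r)$ be the supremum of $\operatorname{dist}(z,S^+)$ over all $(v,y',z)$ such that $v\ge1$, $v\|y'-y\|\le1$, $h(z)\le R^++\eta$, and each of $\|y'-y\|$, $\|\nabla h(z)\|$ and $d_{y'}(z)$ is at most $r$. The function $E$ is definable, and $E(r)\to0$ as $r\to0$ by Lemma 3.3. In a polynomially bounded structure this implies $E(r)=O(r^a)$ for some $a>0$, see [18]. Take $r=(1+\tau)\delta+\varepsilon(\delta)$. □

**Remark 3.5.** Condition (15) describes an open neighborhood of $S^+$ that is independent of $\delta$. No rank condition on $F'$ is needed, and the solution set may be singular. The constants $\eta$ and $v_*$ are not explicit, so we do not claim that the initial guess in the Marmousi experiment of [7] satisfies (15).

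## 4. Full waveform inversion

We apply Theorem 2.7 to undiscretized waveform inversion with one frequency $\omega>0$ and one incident plane wave $u^i$, $|u^i|=1$. Let $\Omega\subset\mathbb R^\ell$, $\ell\in\{2,3\}$, be a bounded domain. The unknown is the contrast $x=\omega^2(\nu^{-2}-1)$ of a velocity $\nu$ that equals $1$ outside $\Omega$. We admit complex contrasts, as used to model attenuation, and regard $X=L^2(\Omega,\mathbb C)$ as a real Hilbert space.

Let $\mathcal E$ be the outgoing fundamental solution of $P=-\Delta-\omega^2$. Convolution with $\mathcal E$ maps $L^2(\Omega)$ boundedly into $H^2$ of any ball [2]. It therefore defines a compact operator $G\colon X\to C(\overline\Omega)$. For $\|G\|\|x\|<1$, the total field is the unique solution of

$$u_x=u^i+G(xu_x).$$

The receivers form a nonempty compact set $\Sigma$, disjoint from $\overline\Omega$ and equipped with a finite measure of full support. With $Y=L^2(\Sigma,\mathbb C)$ and $Kw=(\mathcal E*w)|_\Sigma$, the forward operator is the analytic map $F(x)=K(xu_x)$. We set

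$$R(x)=\|x\|^2,\qquad d_y=J_y,\qquad\mathcal U=\{x:\|G\|\|x\|\le1/5\}.$$

### 4.1. Verification of the assumptions

The factorization below is the scattering version of the one for potentials in [12].

**Proposition 4.1.** *If $y\in F(\operatorname{int}\mathcal U)$, then Assumption 2.1 and* (N1) *hold with $\gamma=\Gamma=\mu=1$, $\kappa=\frac{25}{12}\|G\|$ and $m=\frac1{12}$.*

*Proof.* For $x,z\in\mathcal U$, the Neumann series gives $\frac34\le|u_x|\le\frac54$. From $u_z-u_x=G((z-x)u_z)+G(x(u_z-u_x))$ we get

$$\|u_z-u_x\|_\infty\le\tfrac{25}{16}\|G\|\|z-x\|.$$

Put $T_x=K(I-xG)^{-1}$. Since $(I-xG)(zu_z-xu_x)=(z-x)u_z$,

$$F(z)-F(x)=T_x[(z-x)u_z],\qquad F'(x)h=T_x[hu_x].$$

Hence (5) holds for $H=F$ with $\sigma=0$, $k=(z-x)(u_z-u_x)/u_x$ and the stated $\kappa$. Proposition 2.3(b) gives (3) for all data. On $\mathcal U$ we have $\kappa\|\nabla R\|\le\frac56$, which is (4).

If $x_j\rightharpoonup x$ in $\mathcal U$, compactness of $G$ and uniqueness of $u_x$ give $u_{x_j}\to u_x$ uniformly. So $F$ is weakly sequentially continuous on $\mathcal U$, and a solution of minimal norm exists. It is an interior point because some solution is. □

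Thus Algorithm 1 regularizes this problem under the parameter conditions of Theorem 2.7(a) with $s=2$. For example, one may take $t=1$ and $v_{n+1}=O(v_n^2)$, or $t=2$, $\tau>\frac12$ and $v_{n+1}=O(v_n)$.

Suppose in addition that $2x^+=(A^*A)^\alpha\zeta$ for some $\zeta\in X$, where $A=F'(x^+)$ and $0<\alpha\le\frac12$. Let $k$ belong to the pair $(x^+,x)$ in (5). The interpolation inequality, (4) and Young's inequality give, on the bounded set $\mathcal U$,

$$\begin{aligned}R^+-R(x)&\le\|\zeta\|\,\|F(x)-y\|^{2\alpha}\|x-x^++k\|^{1-2\alpha}-2m\|x-x^+\|^2\\&\le C\,J_y(x)^{2\alpha/(2\alpha+1)}.\end{aligned}$$

Also $J_y\le2J_{y^\delta}+\delta^2$. For $t=2$ and $\varepsilon(\delta)=O(\sqrt\delta)$, Corollary 2.9 therefore yields the classical rate $\|x^\delta_{N(\delta)}-x^+\|=O(\delta^{2\alpha/(2\alpha+1)})$.

### 4.2. Curvature of the solution sets

The next proof uses the classical construction of invisible perturbations from non-radiating sources, cf. [4].

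**Proposition 4.2.** *Every neighborhood of every $x\in\operatorname{int}\mathcal U$ contains a point $z$ with $F(z)=F(x)$ and $F'(x)[z-x]\ne0$.*

*Proof.* Write $u=u_x$, and let $\phi\in C_c^\infty(\Omega)$ be real. Then $GP\phi=\phi$ and $KP\phi=0$. For small real $\vartheta$ put

$$z_\vartheta=x+\vartheta\,\frac{P\phi-x\phi}{u+\vartheta\phi}.$$

We have $z_\vartheta(u+\vartheta\phi)=xu+\vartheta P\phi$. So the field of $z_\vartheta$ is $u+\vartheta\phi$, and $F(z_\vartheta)=F(x)$. As $T_x[P\phi-x\phi]=KP\phi=0$,

$$F'(x)[z_\vartheta-x]=-\vartheta^2\,T_x[\phi(P\phi-x\phi)/u]+O(\vartheta^3).$$

It remains to choose $\phi$ so that the coefficient of $\vartheta^2$ does not vanish. This coefficient is a continuous function on $\Sigma$, so it suffices to consider one receiver $p_0$. By the symmetry of $\mathcal E$, we have $(T_xw)(p_0)=\int_\Omega ew$, where $e\in C(\overline\Omega)$ solves $e=\mathcal E(p_0-\cdot)+G(xe)$. In particular, $e(p_*)\ne0$ for some $p_*\in\Omega$.

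Take $\phi=\phi_1((\cdot-p_*)/h)$ with a real test function $\phi_1\ne0$. As $h\to0$,

$$\int_\Omega\frac eu\,\phi\,(P\phi-x\phi)=h^{\ell-2}\Big(\frac{e(p_*)}{u(p_*)}\|\nabla\phi_1\|_{L^2}^2+o(1)\Big)+O(h^{\ell/2}).$$

The last term bounds the contribution of $(\omega^2+x)\phi^2$ by the Cauchy–Schwarz inequality. Since $\ell/2>\ell-2$, the integral is nonzero for small $h$. □

This has three consequences near any solution $x\in\operatorname{int}\mathcal U$.

- The segment from $x$ to $z$ leaves the solution set. Hence no distance functional, learned or not, that vanishes exactly on the solutions is convex near $x$. So [7, Theorem 2.9] does not apply.
- The TCC fails for every constant.
- The condition of [13] fails for $J_y$. It requires $\langle\nabla J_y(x'),x'-z\rangle\ge-\beta\|\nabla J_y(x')\|^2$ for some $\beta$ and all $x'$ near $x$. For $x'=x+\vartheta(z-x)$ with $\vartheta\downarrow0$, the left side is $-\vartheta\|F'(x)[z-x]\|^2+O(\vartheta^2)$, while the right side is $O(\vartheta^2)$.

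## 5. Conclusion and Outlook

The inexact penalty method remains a regularization method for curved solution sets, provided (3) holds and the strong convexity of $R$ dominates the curvature term. Under (N1), condition (8) describes exactly the monotone penalty sequences that work for the whole problem class. For definable problems in finite dimensions, local convergence needs no convexity at all.

The following questions remain open.

- Is geometric growth also necessary under (N2)? Theorem 2.8 concerns case (a) only.
- How does the total cost of the inner iterations depend on the growth of $(v_n)$?
- Does (3) hold, perhaps for a learned distance, in undiscretized time-domain waveform inversion with several sources?

## Appendix A. Academic examples

*Proof of Theorem 2.8.* Since (8) fails, we can choose indices $n_1<n_2<\dots$ such that the numbers

$$a_k=v_{n_k},\qquad a_k'=v_{n_k+1},\qquad\delta_k=(4^{-k}/a_k)^{1/t}$$

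satisfy $a_k\ge4^{ks}$ and $a_k'\delta_k^s\ge k^4$.

**The profile of the distance.** We construct a convex, strictly increasing $C^1$ function $\psi$ on $[0,\infty)$ with $\psi(0)=\psi'(0)=0$, $\psi(r)=O(r^s)$ and $r\psi'(r)\le C\psi(r)$, such that

$$a_k'\psi(\delta_k/2)\ge k^2\ \text{ for large }k,\qquad r_k:=\psi^{-1}(\tau\delta_k^t)=O(k4^{-k}). \tag{17}$$

For $s>1$, the function $\psi(r)=\tau r^s/2$ has these properties.

For $s=t=1$, let $\psi'$ interpolate linearly between the values $\psi'(\delta_k/4)=1/k$, with $\psi'(0)=0$ and $\psi'=1$ beyond $\delta_1/4$. Its slopes $4/(k(k+1)(\delta_k-\delta_{k+1}))$ increase with $k$, because $\delta_{k+1}\le\delta_k/4$. So $\psi'$ is concave, and $r\psi'(r)\le2\psi(r)$. The bound $\psi(r)\ge(r-\delta_k/4)/k$ gives (17).

**The problem.** Put $c_k=\sqrt{8C\tau}\,2^{-k}$ and $\sigma_k=4r_k/c_k$. Then $c=(c_k)\in\ell^2$ and $\sigma_k\to0$. On $X=Y=\ell^2\times\ell^2$ define

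$$F(u,u')=(Au,A'u'),\qquad A=\operatorname{diag}(\sigma_k),\quad A'=\operatorname{diag}(\delta_k/k),$$

$$d\big((y_1,y_2),(u,u')\big)=\psi(\|Au-y_1\|)+\psi(\|A'u'-y_2\|).$$

Let $x^+=(c,0)$ and $y=F(x^+)$. With the unit vectors $e_k$, let $y^{\delta_k}=F(c,ke_k)=y+(0,\delta_ke_k)$. The operator $F$ is compact and injective, $d$ is convex and $C^1$, and $b(\delta_k)=\psi(\delta_k)$. Hence all the stated hypotheses hold. The minimization of $f_n$ decouples into the two components. The algorithm terminates because $y^{\delta_k}$ is attainable and $v_n\to\infty$.

**No stop up to $n_k$.** Suppose that the minimizer $(u,u')$ for some $v\le a_k$ passes the test. Then $r:=\|Au-Ac\|\le r_k$. The optimality condition for $u$ gives

$$|u_k|\le v\psi'(r)\sigma_k\le\frac{4a_kr_k\psi'(r_k)}{c_k}\le\frac{4C\tau4^{-k}}{c_k}=\frac{c_k}2.$$

Thus $r\ge\sigma_kc_k/2=2r_k$, a contradiction.

**Divergence afterwards.** The algorithm therefore stops at some $v\ge a_k'$. Comparing $u'$ with $ke_k$ and using (17), we get for large $k$

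$$\psi(\|A'u'-\delta_ke_k\|)\le\frac{k^2}{2a_k'}\le\psi(\delta_k/2).$$

Hence $|\delta_ku_k'/k-\delta_k|\le\delta_k/2$, and so $\|u'\|\ge k/2$. □

**Example A.1** (Sharpness of (4)). Let $X=\mathbb R^2$, $F(x)=\|x\|$ and $d_{y'}(x)=(\|x\|-y')^2$, with $y^\delta=y=1$. For $0<h<1$ put

$$\mathcal U=\{1-h\le\|x\|\le1+h\},\qquad R(x)=\|x-(h,0)\|^2.$$

Then $\mu=1$ and $x^+=(1,0)$. We have

$$0\le\|z\|-\frac{\langle x,z\rangle}{\|x\|}\le\frac{\|z-x\|^2}{2\|x\|}.$$

So (5) holds with $\sigma=0$, a vector $k$ parallel to $x$, and $\kappa=1/(2-2h)$. This gives (3) and (N1). Moreover,

$$\kappa\sup_{\mathcal U}\|\nabla R\|=\frac{1+2h}{1-h},$$

which is arbitrarily close to $\mu$ for small $h$. However, for $v\ge1/h$ the point $(-\frac{v-h}{v+1},0)\in\mathcal U$ is stationary for $R+vd_y$. With these iterates, the output of Algorithm 1 tends to $(-1,0)\ne x^+$.
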